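\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nw}[1]{\|#1\|_{\rm w}}
\newcommand{\ns}[1]{\|#1\|_{\rm s}}

\title{\bf Macroscopic Incentives in Robust Mean Field Stackelberg Linear-Quadratic Games: Open-Loop versus Feedback Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper studies a robust linear-quadratic incentive Stackelberg game with $N$ followers, in which the leader sees only its own state and the followers' state average. The coefficients are Lipschitz in time, the followers' input matrix has full column rank, and the leader's team Riccati equation is solvable. We construct an explicit nonlinear incentive that sends the same control to all followers, uses one coin toss, and depends on their costs only through a bound on the coefficients. For large $N$ and every disturbance, followers who observe the noises have a unique finite-cost open-loop Nash equilibrium, and the leader's worst-case cost is within $\mathcal O(N^{-1/2})$ of the robust team value. No consistency system has to be solved. We then consider identical followers whose feedback strategies are affine in their own states, with bounded gain, and arbitrary in the public history. Suppose that their controls are masked by noise and do not enter the leader's dynamics directly. If play is symmetric, or if their average cost is $o(\sqrt N)$, no public incentive asymptotically improves on the ordinary mean field Stackelberg value at the saddle-point disturbance. The order $\sqrt N$ is sharp. In a scalar example the leader's limiting value is $3/4$ with nonlinear incentives and open-loop followers, $7/4$ with affine incentives and open-loop followers, and $3$ with symmetric feedback followers.

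\section{Introduction}

In an incentive Stackelberg game, the leader announces a rule under which self-interested followers bring about the leader's team optimum. The classical theory builds such rules as affine functions of the followers' observed actions; see Ho et al. \cite{HLO}, Zheng et al. \cite{ZBC} and Ba\c{s}ar \cite{Basar}.

Large populations were considered more recently. Mukaidani et al. \cite{Muk} treated robust incentives for mean field systems. Sanjari et al. \cite{SBB} constructed incentives for finitely many followers and showed, in their model, that no smooth finite-energy incentive exists for an infinite population. Our starting point is the linear-quadratic (LQ) model of Xiang and Shi \cite{XS}, where an unknown disturbance acts on the leader. They argue that a leader who faces many followers must rely on aggregate behavior and on macroscopic instruments, such as an interest rate. Their rule, however, responds to each follower's individual control. It also requires a solution of a consistency-incentive system, which at each time imposes $2nm_F$ algebraic equations on an $m_L\times m_F$ incentive matrix. Finally, the followers are assumed to plan for the leader's worst-case disturbance. The question that motivates their model therefore remains:
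\begin{center}
\emph{Can a leader who sees only the mean field attain its robust team optimum?}
\end{center}

Collective penalties are familiar in economics, from the work of Holmstr\"om \cite{Hol} and Segerson \cite{Seg}. Dynamic versions were studied by Xepapadeas \cite{Xep}, for open-loop and feedback polluters, and by Athanassoglou \cite{Ath}, whose expected penalties grow with the noise and with the size of the economy. These schemes use money. In the model of \cite{XS} there is none, and a common punishment is a control action that hurts the leader as well. Moreover, one follower moves the average by $1/N$, whereas the noise in the average has size $N^{-1/2}$. The results on negligible players of Green \cite{Green} and Fudenberg et al. \cite{FLP}, and those on Brownian monitoring of Sannikov and Skrzypacz \cite{SS}, suggest a negative answer.

One might also expect the answer to be independent of the equilibrium concept. Fudenberg and Levine \cite{FL} showed that open-loop and closed-loop equilibria of large games need not be close. They are close, however, in monotone stochastic differential games with weak interactions (Cirant et al. \cite{CJR}). Also, the principal's problem with many agents converges to its mean field version when payments take values in compact sets (Djete \cite{Djete}). We show that for a leader with unbounded controls the equilibrium concept can decide the answer. The contributions are the following.

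\begin{itemize}
\item \emph{Open-loop followers can be steered} (Theorems \ref{thm:nash} and \ref{thm:main}). Assume Lipschitz coefficients, a followers' input matrix of full column rank, and solvability of the team Riccati equation. For large $N$, one explicit macroscopic rule induces a unique, exact open-loop Nash equilibrium for every disturbance, and attains the robust team value up to $\mathcal O(N^{-1/2})$. This is the equilibrium concept of Problem (F1) in \cite{XS}. The followers may have different costs, of which the leader knows only a bound.

\item \emph{Feedback followers cannot be steered cheaply} (Theorem \ref{thm:fb}). Assume also that the followers are identical, that their controls are masked by noise and absent from the leader's state equation, and that their strategies are affine in their own states with bounded gain. If play is symmetric, or their average cost is $o(\sqrt N)$, then even unbounded, history-dependent public incentives cannot beat the ordinary mean field Stackelberg value at the saddle-point disturbance. Any budget of larger order than $\sqrt N$ suffices to reach the team value there (Proposition \ref{pro:sharp}).

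\item \emph{Affine incentives give a third limit} (Proposition \ref{pro:aff}). In a scalar example we compute the limiting value over all affine rules with memory, against open-loop followers. It can lie strictly between the other two.
\end{itemize}

Our rule threatens large fines that are rarely paid, an idea that goes back to Mirrlees \cite{Mir}. Its sensitivity is unbounded in $N$, in line with \cite{SBB}, but the energy spent on fines in equilibrium tends to zero. The reason is that the followers jointly cancel the aggregate noise, which makes individual deviations visible.

Section 2 formulates the game, and Section 3 defines the incentive. Section 4 solves the followers' open-loop game, and Section 5 proves asymptotic optimality. Feedback followers are treated in Section 6 and the example in Section 7. Section 8 concludes.

\section{Preliminaries}

Let $W_0,W_1,\dots,W_N$ be independent Brownian motions on $[0,T]$, where $W_0$ is scalar and the others have a common dimension. Put $T_N=T-1/N$. Let $\kappa$ be an independent fair sign, revealed at time $T_N$. We write $\mathbb F^0$ for the filtration of $W_0$, $\mathbb F^W$ for that of all the Brownian motions, and $\mathbb F$ for the enlargement of $\mathbb F^W$ by $\kappa\mathbf 1_{\{t\ge T_N\}}$.

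A bar denotes the average over $i=1,\dots,N$. Thus $\sqrt N\,\bar W$ is a standard Brownian motion. For processes we put
\[
\ip{y}{y'}=\E\int_0^Ty\cdot y'\,dt,\qquad \|y\|^2=\ip yy,\qquad \|y\|_R^2=\ip{Ry}y,\qquad \ns y^2=\sup_{t\le T}\E|y(t)|^2 .
\]
The space $L^2_{\mathbb F}$ consists of the $\mathbb F$-progressive processes with $\|y\|<\infty$. The letters $c$ and $c_0$ denote positive constants, independent of $N$, $i$ and the disturbance, which may change from line to line.

As in \cite{XS}, the states $x_0,x_i\in\mathbb R^n$ satisfy
\begin{equation}\label{state}
\begin{aligned}
dx_0&=[Ax_0+B\bar u_0+F\bar x+H\bar u_1+Ev]dt+[Cx_0+D\bar u_0+O\bar x]dW_0, &x_0(0)&=\xi,\\
dx_i&=[\tilde Ax_i+\tilde Bu_{1i}+\tilde F\bar x+\tilde Hu_{0i}]dt+\sigma dW_i, &x_i(0)&=x .
\end{aligned}
\end{equation}
The leader chooses $u_{0i}\in\mathbb R^{m_L}$, follower $i$ chooses $u_{1i}\in\mathbb R^{m_F}$, and $v$ is the disturbance. For a fixed $\gamma>0$, the costs are
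\begin{align}
\mathcal J_0&=\E\Big\{\int_0^T\big[|x_0-\Gamma_1\bar x|_Q^2+|\bar u_0|_{R_0}^2+|\bar u_1|_{R_1}^2-\gamma^2|v|_{R_2}^2\big]dt+|x_0(T)-\Gamma_2\bar x(T)|_G^2\Big\},\label{cost0}\\
\mathcal J_i&=\E\Big\{\int_0^T\big[|x_i-\tilde\Gamma_{1i}\bar x|_{\tilde Q_i}^2+|u_{0i}|_{\tilde R_{0i}}^2+|u_{1i}|_{\tilde R_{1i}}^2\big]dt+|x_i(T)-\tilde\Gamma_{2i}\bar x(T)|_{\tilde G_i}^2\Big\}.\label{costi}
\end{align}
We abbreviate
\[
(y,y')_i=\ip{\tilde Q_iy}{y'}+\E\big[\tilde G_iy(T)\cdot y'(T)\big].
\]
Inside this form, $\tilde\Gamma_i$ means $\tilde\Gamma_{1i}$ in the integral and $\tilde\Gamma_{2i}$ in the terminal term.

\medskip
\textbf{(A1)} All coefficients are deterministic, bounded by a constant $M$, and $M$-Lipschitz in $t$. The weights $Q,G,\tilde Q_i,\tilde G_i$ are positive semidefinite. The symmetric matrices $R_0,R_1,R_2,\tilde R_{0i},\tilde R_{1i}$ and $\tilde B^\top\tilde B$ are bounded below by $M^{-1}I$.

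\begin{mydef}
A \emph{macroscopic incentive} is a causal rule that determines one common control $u_{01}=\dots=u_{0N}$ from the past of $(x_0,\bar x)$ and the coin. Given such a rule and $v\in L^2_{\mathbb F}$, an \emph{open-loop Nash equilibrium} is a profile $u_{11},\dots,u_{1N}\in L^2_{\mathbb F}$ with finite costs, from which no follower gains by switching to another control in $L^2_{\mathbb F}$. After a switch the leader's rule is re-evaluated, while $v$ and the other followers' controls remain the same processes.
\end{mydef}

\begin{Remark}
The followers optimize under the actual disturbance $v$, whatever it is. The leader is given neither $v$ nor the Brownian motions, and sees no individual state or control.
\end{Remark}

\section{The leader's team-optimal problem and the incentive}

Put $X=\mathbf{col}[x_0,\bar x]$ and $U=\mathbf{col}[\bar u_0,\bar u_1]$. Averaging (\ref{state}) gives
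\begin{equation}\label{agg}
dX=(\mathbf AX+\mathbf BU+\mathbf Ev)dt+(\mathbf CX+\mathbf DU)dW_0+\boldsymbol\sigma\,d\bar W,
\end{equation}
where $\mathbf E=\mathbf{col}[E,0]$, $\boldsymbol\sigma=\mathbf{col}[0,\sigma]$ and
\[
\mathbf A=\begin{pmatrix}A&F\\0&\tilde A+\tilde F\end{pmatrix},\quad
\mathbf B=\begin{pmatrix}B&H\\\tilde H&\tilde B\end{pmatrix},\quad
\mathbf C=\begin{pmatrix}C&O\\0&0\end{pmatrix},\quad
\mathbf D=\begin{pmatrix}D&0\\0&0\end{pmatrix}.
\]
Let $\mathbf Q$ and $\mathbf G$ be the matrices of the running and terminal state costs in (\ref{cost0}).

\medskip
\textbf{(A2)} The Riccati equation
\[
\dot P+P\mathbf A+\mathbf A^\top P+\mathbf C^\top P\mathbf C+\mathbf Q+\gamma^2\Theta_v^\top R_2\Theta_v-\Theta^\top\hat R\Theta=0,\qquad P(T)=\mathbf G,
\]
has a symmetric solution on $[0,T]$ with $\hat R:=\mathrm{diag}(R_0,R_1)+\mathbf D^\top P\mathbf D$ positive definite. Here
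\[
\Theta=\mathbf{col}[\Theta_0,\Theta_1]=-\hat R^{-1}(\mathbf B^\top P+\mathbf D^\top P\mathbf C),\qquad \Theta_v=\gamma^{-2}R_2^{-1}\mathbf E^\top P .
\]

This is the Riccati equation of the team problem in \cite[Section 3]{XS}, and it does not involve the followers' costs. It\^o's formula for $X^\top PX$ gives the usual identity
\begin{equation}\label{square}
\mathcal J_0=V_N+\|U-\Theta X\|_{\hat R}^2-\gamma^2\|v-\Theta_vX\|_{R_2}^2,
\end{equation}
where $V=X(0)^\top P(0)X(0)$ and $V_N=V+N^{-1}\int_0^T\mathrm{Tr}(\boldsymbol\sigma^\top P\boldsymbol\sigma)dt$.

Let $(U^N,v^N)$ be the processes generated by the feedbacks $\Theta X$ and $\Theta_vX$. Deleting $\bar W$ from (\ref{agg}) gives the limiting system. We denote its cost by $J_0$, the second component of its state by $m$, and the corresponding $\mathbb F^0$-adapted processes by $U^*=\mathbf{col}[\bar u_0^*,\bar u_1^*]$ and $v^*$.

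\begin{mylem}\label{lem:team}
For every square-integrable adapted $U$,
\[
\mathcal J_0(U,v^N)\ge V_N+M^{-1}\|U-U^N\|^2,\qquad J_0(U,v^*)\ge V+M^{-1}\|U-U^*\|^2 .
\]
\end{mylem}

\begin{proof}
By (\ref{square}), $\mathcal J_0(U,v^N)-V_N$ is a homogeneous quadratic form in $U-U^N$. It therefore equals the quadratic part of $U\mapsto\mathcal J_0(U,v^N)$, which is at least $M^{-1}\|\cdot\|^2$ by (\ref{cost0}). The limiting case is the same.
\end{proof}

Thus no incentive has worst-case cost below $V_N$. By (\ref{square}), a leader who could dictate $U=\Theta X$ would achieve $V_N$. We call $V_N$ the robust team value.

We now define the incentive. Let $\tilde B^\dagger=(\tilde B^\top\tilde B)^{-1}\tilde B^\top$. Fix a unit vector $b\in\mathbb R^{m_L}$ and a constant $\lambda>0$, and put
\[
\eta=N^{-3/4},\qquad \psi(z)=\lambda|z|^2+|z/\eta|^{2N},\qquad \chi=\sqrt N\,b\,\mathbf 1_{[T_N,T]} .
\]
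From the observed path of $X$, the leader computes the discrepancy $e$ and the fine $f$:
\begin{equation}\label{fine}
e(t)=\int_0^t\tilde B^\dagger\Big(d\bar x-\big[(\tilde A+\tilde F)\bar x+(\tilde H\Theta_0+\tilde B\Theta_1)X\big]ds\Big),\qquad
f=\Big(N\int_0^{T_N}\psi(e)\,dt\Big)^{1/2}.
\end{equation}
It then applies to every follower the control
\begin{equation}\label{rule}
u_{0i}(t)=\begin{cases}\Theta_0(t)X(t),&t<T_N,\\ \kappa f\chi(t),&t\ge T_N.\end{cases}
\end{equation}

\begin{Remark}
The process $e$ is the accumulated gap between $\bar u_1$ and its target, plus noise of size $N^{-1/2}$. The rule asks the followers to keep $e$ in a much narrower tube, of width $\eta$. The exponent $2N$ makes the marginal fine large compared with the fine itself, and the quadratic term will give uniqueness. The pulse $\chi$ has unit $L^2$ norm and small $L^1$ norm, so it is costly to the followers but hardly moves their states.
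\end{Remark}

\section{The followers' open-loop game}

In Sections 4 and 5, \textbf{(A1)}--\textbf{(A2)} hold, the rule is (\ref{rule}), and $v\in L^2_{\mathbb F}$ is arbitrary. ``Large $N$'' means $N\ge N_0$, with $N_0$ independent of $v$.

\subsection{Removing the pulse}

Let $\HH=L^2_{\mathbb F^W}(0,T;\mathbb R^{m_F})$. For $u\in\HH^N$, the \emph{reduced system} is (\ref{state}) with followers' controls $u_i$, leader's control $\Theta_0X\mathbf 1_{[0,T_N)}$ and disturbance $v\mathbf 1_{[0,T_N)}$. Let $J_i^{\rm r}(u)$ be the cost (\ref{costi}) in this system. It is a convex quadratic function of $u$.

In the reduced system put $\delta=\bar u-\Theta_1X$. Then
\begin{equation}\label{e}
e(t)=\int_0^t\delta\,ds+\int_0^t\tilde B^\dagger\sigma\,d\bar W,\qquad t\le T_N .
\end{equation}
Hence $e$ is affine in $\bar u$. The fine $f$ is pathwise convex in $\bar u$, being $\sqrt N$ times the $L^2(0,T_N)$ norm of the pair of nonnegative convex functions $(\sqrt\lambda|e|,|e/\eta|^N)$. Define $\Phi(\bar u)=N^{-1}\E f^2\in[0,\infty]$, and let $\mathcal K=L^2(T_N,T;\mathbb R^{m_F})$.

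\begin{mylem}\label{lem:red}
For large $N$ there are constants $\mu_i\in[(2M)^{-1},2M]$ and functions $k_i\in\mathcal K$ with $|k_i|_{\mathcal K}\le c/N$, independent of $v$ and $\lambda$, with the following property. The open-loop Nash equilibria are exactly the profiles $u_{1i}=u_i+\kappa fk_i$, where $u\in\HH^N$ is a finite-cost Nash equilibrium for the costs
\begin{equation}\label{redgame}
J_i^{\rm r}(u)+\mu_iN\Phi(\bar u).
\end{equation}
\end{mylem}

\begin{proof}
\emph{Step 1: splitting the cost.} Every control has a unique decomposition $u_{1i}=u_i+\kappa w_i$, with $u_i,w_i\in\HH$ and $w_i=0$ before $T_N$. The fine depends only on $u$. The state $x_i$ is the reduced state plus $\kappa y_i$, where $y_i=0$ up to time $T_N$ and
\[
\dot y_i=\tilde Ay_i+\tilde F\bar y+\tilde Bw_i+\tilde H\chi f
\]
afterwards. Averaging over $\kappa$ removes the cross terms, so
\[
\mathcal J_i=J_i^{\rm r}(u)+\E j_i(w,f),\qquad
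j_i(w,f)=c_if^2+\int_{T_N}^T|w_i|^2_{\tilde R_{1i}}dt+q_i(w_i,\bar w,f).
\]
Here $c_i=\int|\chi|^2_{\tilde R_{0i}}dt\in[M^{-1},M]$, and $q_i$ is the state cost of $(y_i,\bar y)$. The interval has length $1/N$, so the quadratic form $q_i$ satisfies
\[
0\le q_i\le cN^{-1}\big(|w_i|_{\mathcal K}^2+|\bar w|_{\mathcal K}^2+f^2\big).
\]

\emph{Step 2: the response to the pulse.} Stationarity of each $j_i$ in $w_i$ reads $w_i=\mathcal T_i(w_i,\bar w,f)$, with linear maps of norm at most $c/N$. For $f=1$ and large $N$, this system has a unique solution $k$ by contraction, and $|k_i|_{\mathcal K}\le c/N$.

Now fix a profile $u^*$ whose fine $f^*$ is square-integrable. For adapted $w$, stationarity of $\E j_i$ is the same system, with $\mathcal T_i$ followed by the orthogonal projection onto adapted processes. This is again a contraction. Since $f^*$ is known at time $T_N$, its solution is $w=f^*k$. Every equilibrium therefore has this form.

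Hold $w_j=f^*k_j$ fixed for $j\ne i$, and minimize $j_i$ pathwise over $w_i$. The minimum is a quadratic form
\[
a_if^2+2b_iff^*+a_i'(f^*)^2 .
\]
It lies between $c_if^2$ and $c_if^2+cN^{-1}(f^2+(f^*)^2)$, as the choice $w_i=0$ shows. Hence $|a_i-c_i|+|b_i|\le c/N$. The minimizer is linear in $(f,f^*)$, so it is admissible whenever $\E f^2<\infty$, and it equals $f^*k_i$ when $f=f^*$. Consequently $u^*+\kappa f^*k$ is an equilibrium if and only if, for each $i$,
\begin{equation}\label{inter}
u_i^*\ \text{minimizes}\ J_i^{\rm r}+\E\varphi(f),\qquad\text{where }\varphi(y)=a_iy^2+2b_if^*y .
\end{equation}

\emph{Step 3: only $\mu_i=a_i+b_i$ matters.} We claim that, whenever $a_i\ge4|b_i|$, condition (\ref{inter}) is equivalent to
\begin{equation}\label{star}
D_iJ_i^{\rm r}(u^*)(u_i-u_i^*)+2\mu_i\E[f^*(f-f^*)]\ge0\quad\text{for all $u_i$ with }\E f^2<\infty,
\end{equation}
where $D_i$ is the derivative in $u_i$. Sufficiency follows from the convexity of $J_i^{\rm r}$ and the identity
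\[
\varphi(y)-\varphi(f^*)=2\mu_if^*(y-f^*)+a_i(y-f^*)^2 .
\]
For necessity, let $0<\theta\le1/2$. By convexity, the fine $f_\theta$ produced by $u_i^*+\theta(u_i-u_i^*)$ lies in $[0,y]$, where $y=f^*+\theta(f-f^*)\ge f^*/2$. Since $\varphi$ is convex and $\varphi(y)\ge0=\varphi(0)$, we have $\varphi(f_\theta)\le\varphi(y)$. Use this in (\ref{inter}), divide by $\theta$ and let $\theta\downarrow0$. This gives (\ref{star}).

Condition (\ref{star}) is unchanged if $(a_i,b_i)$ is replaced by $(\mu_i,0)$. This proves the lemma.
\end{proof}

\subsection{Existence and uniqueness}

Write $\I d(t)=\int_0^td\,ds$, and let $\|\cdot\|_\circ$ be the norm $\|\cdot\|$ taken over $[0,T_N]$ only. Put
\[
\nw d=\ns{\I d},\qquad [d]=\big(\|d\|\,\|\I d\|\big)^{1/2}.
\]

\begin{mylem}\label{lem:lin}
Let $d\in\HH$.

(i) We have $\nw d\le\sqrt2\,[d]$, and $[d]\le(\theta+cN^{-1/4})\|d\|+\theta^{-1}\|\I d\|_\circ$ for all $\theta>0$.

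(ii) Let $\rho,\rho_1,\rho_2$ be bounded deterministic matrix functions, with $\rho$ Lipschitz. Then $\nw{\rho d}\le c\nw d$. If $dY=(\rho_1Y+\rho d)dt+\rho_2YdW_0$ and $Y(0)=0$, then $\ns Y\le c\nw d$.

(iii) If $\ns Y\le\nu$ and $\E|Y(t)-Y(s)|^2\le\nu^2|t-s|$ for all $s,t$, then $|\ip Yd|\le c\nu[d]$.
\end{mylem}

\begin{proof}
Part (i) follows from $|\I d(t)|^2=2\int_0^t\I d\cdot d\,ds$ and $\|\I d\|\le\|\I d\|_\circ+(T/N)^{1/2}\|d\|$. Part (ii) follows from $\I(\rho d)=\rho\,\I d-\I(\dot\rho\,\I d)$ and Gronwall's inequality.

For (iii), let $d\neq0$ and $h=\|\I d\|/\|d\|\le T$. Let $Y_h$ be the piecewise linear interpolation of $Y$ on a uniform grid with mesh in $[h/2,h]$. Then $\|Y-Y_h\|\le c\nu h^{1/2}$ and $\|\dot Y_h\|\le c\nu h^{-1/2}$. Integrating by parts pathwise, we get
\[
|\ip Yd|\le c\nu h^{1/2}\|d\|+\nu\nw d+c\nu h^{-1/2}\|\I d\|\le c\nu[d].\qedhere
\]
\end{proof}

The map $\bar u\mapsto\delta$ is an affine bijection of $\HH$. Its inverse is obtained by solving the reduced system with the feedback $\bar u=\delta+\Theta_1X$. Let $\Lambda$ be its linear part. By Lemma \ref{lem:lin}(ii),
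\begin{equation}\label{Lam}
\|\Lambda d-d\|+\|\Lambda^{-1}d-d\|\le c\nw d .
\end{equation}
In particular, $\Lambda$ and $\Lambda^{-1}$ are bounded for both $\|\cdot\|$ and $\nw\cdot$.

Let $Sd$ be the solution of $\dot y=\tilde Ay+\tilde Bd$, $y(0)=0$. If $u_i$ changes by $d$, then $x_i-\bar x$ changes by $(1-N^{-1})Sd$, and $X$ changes by at most $cN^{-1}\nw d$ in $\ns\cdot$. Define $g_i(u)\in\HH$ by $\mu_i\ip{g_i(u)}d=D_iJ^{\rm r}_i(u)d$. Then
\begin{equation}\label{grad}
\mu_i\ip{g_i(u)}d=2\ip{\tilde R_{1i}u_i}d+2(x_i-\tilde\Gamma_i\bar x,Sd)_i+N^{-1}\mathcal R_i .
\end{equation}
The remainder is bilinear in $(x_i,X)$ and $d$, and $|\mathcal R_i|\le c(\ns{x_i}+\ns X)\nw d$.

We shall use the Lions--Stampacchia theorem in the following form \cite[Chapter I, Theorem 4.1]{Glo}. Let $\mathcal A$ be a continuous, affine, strongly monotone operator on a real Hilbert space, and let $\phi$ be proper, convex and lower semicontinuous. Then exactly one $u$ satisfies $\ip{\mathcal Au}{u'-u}+\phi(u')-\phi(u)\ge0$ for all $u'$. The weighting of the players by $\mu_i^{-1}$ follows Rosen \cite{Rosen}.

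\begin{mythm}\label{thm:nash}
Let \textbf{(A1)}--\textbf{(A2)} hold. There are $\lambda$ and $N_0$, which depend on the followers' costs only through $M$, such that for $N\ge N_0$ and every $v\in L^2_{\mathbb F}$ the rule (\ref{rule}) has exactly one open-loop Nash equilibrium. At this equilibrium all the $g_i(u)$ equal one process $g$, and $-g\in\partial\Phi(\bar u)$.
\end{mythm}

\begin{proof}
Write $\Phi=\Phi_1+\Phi_2$, where
\[
\Phi_1=\lambda\|e\|_\circ^2,\qquad \Phi_2=\E\int_0^{T_N}|e/\eta|^{2N}dt .
\]
The function $\Phi_2$ is convex, and it is lower semicontinuous by Fatou's lemma. It is finite when $\delta=0$, because $e$ is then Gaussian. Give $\HH^N$ the inner product $\ip u{u'}_N=N^{-1}\sum_i\ip{u_i}{u_i'}$, and set $(\mathcal Au)_i=g_i(u)+\nabla\Phi_1(\bar u)$.

Suppose that the profile changes by $d\in\HH^N$. Then $X$ changes by $\mathcal O(\nw{\bar d})$ and $x_i$ changes by $Sd_i+\mathcal O(\nw{\bar d})$, in the norm $\ns\cdot$. Since $(Sd_i,Sd_i)_i\ge0$, formula (\ref{grad}) gives
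\[
\ip{\mathcal A(u+d)-\mathcal Au}d_N\ge(c_0-cN^{-1})\|d\|_N^2-c\nw{\bar d}\|d\|_N+2\lambda\|\I\Lambda\bar d\|_\circ^2 .
\]
By (\ref{Lam}) and Lemma \ref{lem:lin}(i),
\[
\nw{\bar d}\le c\nw{\Lambda\bar d}\le c(\theta+N^{-1/4})\|d\|_N+c\theta^{-1}\|\I\Lambda\bar d\|_\circ .
\]
None of these constants depends on $\lambda$. Choose $\theta$ small, and then $N_0$ and $\lambda$ large. Young's inequality shows that $\mathcal A$ is strongly monotone, with a constant independent of $N$. We fix this $\lambda$ from now on. There is then exactly one $u$ with
\begin{equation}\label{VI}
\ip{\mathcal Au}{u'-u}_N+\Phi_2(\bar u')-\Phi_2(\bar u)\ge0\qquad\text{for all }u'\in\HH^N .
\end{equation}

By convexity, $u$ is a finite-cost equilibrium of (\ref{redgame}) if and only if $-(\mathcal Au)_i\in\partial\Phi_2(\bar u)$ for each $i$. These inclusions follow from (\ref{VI}) by varying one coordinate.

Conversely, suppose that the inclusions hold. By dominated convergence, $\Phi_2$ is differentiable at each point of its domain in every direction $\Lambda^{-1}d$ with $d$ bounded. These directions are dense, so $\partial\Phi_2(\bar u)$ has at most one element. Hence all the $(\mathcal Au)_i$ coincide, and (\ref{VI}) is the subgradient inequality. Lemma \ref{lem:red} completes the proof.
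\end{proof}

\section{Asymptotic optimality}

We first show that the population can stay inside the tube cheaply. The construction is the taboo process of Knight \cite{Knight}.

\begin{mylem}\label{lem:tube}
There is $\delta^\circ\in\HH$ with $\|\delta^\circ\|^2\le cN^{-1/2}$ for which the process (\ref{e}), denoted by $e^\circ$, satisfies $|e^\circ|\le\eta/4$.
\end{mylem}

\begin{proof}
Let $\mathcal M$ be a coordinate of $\int\tilde B^\dagger\sigma\,d\bar W$. Its quadratic variation has a deterministic density $\varsigma\le c/N$. Put $\omega=2\pi\sqrt{m_F}/\eta$, and solve
\[
dZ=-\varsigma\omega\tan(\omega Z)dt+d\mathcal M,\qquad Z(0)=0,
\]
in the interval $|Z|<\pi/(2\omega)=\eta/(4\sqrt{m_F})$. Let $\tau$ be the exit time from a compact subinterval, capped at $T$. It\^o's formula gives
\[
\E\big[-\log\cos(\omega Z(\tau))\big]+\frac12\E\int_0^\tau\varsigma\omega^2\tan^2(\omega Z)dt=\frac12\E\int_0^\tau\varsigma\omega^2dt\le\frac{c\omega^2}N .
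\]
Let the subinterval increase. The first term shows that $Z$ almost surely does not reach the boundary. The second shows that the drift of $Z$ has squared norm at most $c\omega^2/N^2\le cN^{-1/2}$. Take these drifts as the coordinates of $\delta^\circ$.
\end{proof}

\begin{mylem}\label{lem:est}
Put $\nu=1+\|v\|$. For large $N$, the equilibrium of (\ref{redgame}) satisfies
\[
\max_i\|u_i\|\le c\nu,\qquad \|\delta\|^2+\E f^2\le c\nu^2N^{-1/2}.
\]
\end{mylem}

\begin{proof}
\emph{Step 1: a priori bounds.} Let $\bar u^\circ$ be the average control that corresponds to $\delta^\circ$, and put $u^\circ=(\bar u^\circ,\dots,\bar u^\circ)$. Then $\|u^\circ\|_N+\|\mathcal Au^\circ\|_N\le c\nu$ and $\Phi_2(\bar u^\circ)\le T$. Strong monotonicity and (\ref{VI}) with $u'=u^\circ$ give
\[
c_0\|u-u^\circ\|_N^2\le c\nu\|u-u^\circ\|_N+T .
\]
Hence $\|u\|_N\le c\nu$, and so $\ns X+\ns{x_i-Su_i}\le c\nu$.

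By (\ref{grad}), $\|g\|\le c(\nu+\|u_i\|)$ for every $i$, and averaging gives $\|g\|\le c\nu$. Taking $d=u_i$ in (\ref{grad}) now gives $\|u_i\|\le c\nu$ for large $N$. Therefore
\begin{equation}\label{grad2}
\mu_i\ip gd=2\ip{\tilde R_{1i}u_i}d+\mathcal O(\nu\nw d),\qquad d\in\HH .
\end{equation}

\emph{Step 2: aggregation.} The symmetric matrix $\mathsf R=\big(\frac1{2N}\sum_i\mu_i\tilde R_{1i}^{-1}\big)^{-1}$ is bounded, Lipschitz and positive definite, uniformly in $N$. Replace $d$ by $\frac12\tilde R_{1i}^{-1}\mathsf Rd$ in (\ref{grad2}), use Lemma \ref{lem:lin}(ii), and average over $i$. The result is
\[
\ip gd=\ip{\mathsf R\bar u}d+\mathcal O(\nu\nw d).
\]
Put $\Delta=\delta-\delta^\circ$ and take $d=\bar u-\bar u^\circ=\Lambda^{-1}\Delta$. Recall that $\bar u=\delta+\Theta_1X$. The drift of the reduced state $X$ is at most $c\nu$ in $\|\cdot\|$, and its diffusion coefficients are at most $c\nu$ in $\ns\cdot$. So Lemma \ref{lem:lin}(iii) applies to $Y=\mathsf R\Theta_1X$, with $c\nu$ in place of $\nu$. Together with (\ref{Lam}), this gives
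\begin{equation}\label{low}
\ip g{\bar u-\bar u^\circ}=\ip{\mathsf R\delta}\Delta+\mathcal O(\nu[\Delta])\ge c_0\|\Delta\|^2-cN^{-1/4}\|\Delta\|-c\nu[\Delta].
\end{equation}

\emph{Step 3: the fine.} Apply the subgradient inequality for $-g\in\partial\Phi(\bar u)$ at the point $\bar u+\theta(\bar u^\circ-\bar u)$, divide by $\theta$, and let $\theta\downarrow0$. The difference quotients of $\psi$ decrease, and the one at $\theta=1$ is integrable. By monotone convergence,
\begin{equation}\label{sub}
\ip g{\bar u-\bar u^\circ}+\E\int_0^{T_N}\nabla\psi(e)\cdot(e-e^\circ)\,dt\le0 .
\end{equation}
Write $y=|e|/\eta$. Since $|e^\circ|\le\eta/4$ and $y^{2N-1}(y-\frac12)\ge-4^{-N}$, we have
\[
\nabla\psi(e)\cdot(e-e^\circ)\ge2Ny^{2N-1}\Big(y-\frac14\Big)-\lambda\eta^2\ge Ny^{2N}-N4^{-N}-\lambda\eta^2 .
\]
Combining this with (\ref{low}) and (\ref{sub}), we obtain
\begin{equation}\label{key}
c_0\|\Delta\|^2+N\Phi_2(\bar u)\le cN^{-1/4}\|\Delta\|+c\nu[\Delta]+cN^{-1/2}.
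\end{equation}

\emph{Step 4: closing the estimate.} On $[0,T_N]$ we have $\I\Delta=e-e^\circ$, and $\|e\|_\circ^2\le\eta^2(T+\Phi_2(\bar u))$. Lemma \ref{lem:lin}(i) with $\theta=N^{-1/4}$ therefore gives
\[
[\Delta]\le cN^{-1/4}\|\Delta\|+cN^{-1/2}\big(1+\Phi_2(\bar u)^{1/2}\big).
\]
By (\ref{key}) and Young's inequality, $\|\Delta\|^2+N\Phi_2(\bar u)\le c\nu^2N^{-1/2}$. This bounds $\|\delta\|$. Finally, since $N\eta^2=N^{-1/2}$,
\[
\E f^2\le\lambda N\eta^2\big(T+\Phi_2(\bar u)\big)+N\Phi_2(\bar u)\le c\nu^2N^{-1/2}.\qedhere
\]
\end{proof}

We can now prove the first main result.

\begin{mythm}\label{thm:main}
Let \textbf{(A1)}--\textbf{(A2)} hold, and let the leader use the macroscopic incentive (\ref{rule}) with $\lambda$ from Theorem \ref{thm:nash}. For large $N$ and every $v\in L^2_{\mathbb F}$, the unique open-loop Nash equilibrium satisfies
\begin{equation}\label{track}
\|U-\Theta X\|^2+\E f^2\le\frac{c\,(1+\|v\|^2)}{\sqrt N},\qquad \max_{1\le i\le N}\mathcal J_i\le c\,(1+\|v\|^2).
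\end{equation}
Moreover, with the followers in equilibrium for each $v$,
\begin{equation}\label{robust}
V_N\le\sup_{v\in L^2_{\mathbb F}}\mathcal J_0\le V_N+\frac c{\sqrt N}.
\end{equation}
\end{mythm}

\begin{proof}
By Lemmas \ref{lem:red} and \ref{lem:est}, all the actual controls have norm at most $c\nu$. So all the actual states are at most $c\nu$ in $\ns\cdot$, and $\mathcal J_i\le c\nu^2$.

Before $T_N$ we have $U-\Theta X=\mathbf{col}[0,\delta]$. After $T_N$ we have
\[
U=\mathbf{col}\big[\kappa f\chi,\ \delta+\Theta_1X^{\rm r}+\kappa f\bar k\big],
\]
where $X^{\rm r}$ is the reduced state. Hence $\|U-\Theta X\|^2\le c(\|\delta\|^2+\E f^2+\nu^2/N)$, and (\ref{track}) follows.

Regard (\ref{agg}) as a linear equation with inputs $U-\Theta X$ and $v-\Theta_vX$. This shows that
\[
\nu\le c\big(1+\|U-\Theta X\|+\|v-\Theta_vX\|\big).
\]
For large $N$, (\ref{track}) then yields $\|U-\Theta X\|^2\le cN^{-1/2}(1+\|v-\Theta_vX\|^2)$. By (\ref{square}),
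\[
\mathcal J_0\le V_N+cN^{-1/2}-\big(\gamma^2M^{-1}-cN^{-1/2}\big)\|v-\Theta_vX\|^2 .
\]
This is the upper bound in (\ref{robust}). The lower bound follows from Lemma \ref{lem:team}.
\end{proof}

\section{The followers' feedback game}

Open-loop followers offset the noise, but they do not offset each other's deviations. Followers who react to the observed states cannot tell the two apart. This section shows what that does to public incentives.

\medskip
\textbf{(A3)} The followers have identical cost coefficients, which do not depend on $N$, and we drop the index $i$ from them. Moreover $H=0$, the matrix $\sigma^\top\sigma$ is positive definite, and $\tilde B=\sigma\vartheta$ for a bounded matrix function $\vartheta$.
\medskip

Throughout this section the disturbance is $v^*$. A lower bound for $\mathcal J_0$ under $v^*$ is also a lower bound for the worst-case cost.

\begin{mydef}
A \emph{feedback configuration} consists of a public filtration $\mathbb G=(\mathcal G_t)$, processes $u_{0i},\alpha_i\in L^2_{\mathbb G}$, and a bounded $\mathbb G$-progressive gain $K$. We require that $\mathbb G$ satisfies the usual conditions, that $(W_0,\sqrt N\,\bar W)$ is a $\mathbb G$-Brownian motion, and that $\mathcal G_T$ is independent of $(W_i-\bar W)_{i\le N}$. The followers play
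\begin{equation}\label{fb}
u_{1i}=K(x_i-\bar x)+\alpha_i .
\end{equation}
For a bounded $\mathbb G$-progressive $d$, let $\mathcal J_i^d$ be the cost (\ref{costi}) with $u_{1i}+d$ in place of $u_{1i}$, evaluated on the same state processes under the measure with density $\mathcal E(\int\vartheta d\cdot dW_i)_T$. Here $\mathcal E$ is the stochastic exponential. The configuration is a \emph{feedback $\varepsilon$-equilibrium} if $\mathcal J_i^d\ge\mathcal J_i-\varepsilon$ for all $i$ and $d$.
\end{mydef}

\begin{Remark}
The main case is that $u_{0i}$, $\alpha_i$ and $K$ are arbitrary causal functionals of $(x_0,\bar x,W_0)$ and of public lotteries, for which (\ref{agg}) has a strong solution with square-integrable controls. No continuity or growth condition is imposed on $u_{0i}$ or $\alpha_i$, so the rule (\ref{rule}) is allowed. By Girsanov's theorem and $H=0$, $\mathcal J_i^d$ is the cost of follower $i$ when he adds $d$ to his control and everyone else keeps the same functional. Only public perturbations are tested, so the definition asks less than the usual $\varepsilon$-Nash property.
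\end{Remark}

For $U\in L^2_{\mathbb F^0}$, with limiting mean state $m$, define $\beta(U)\in L^2_{\mathbb F^0}$ by
\begin{equation}\label{beta}
\ip{\beta(U)}h=\ip{\tilde R_1\bar u_1}h+(m-\tilde\Gamma m,Sh),\qquad h\in L^2_{\mathbb F^0}.
\end{equation}
The equation $\beta(U)=0$ is the representative follower's first-order condition, conditioned on $W_0$. It says that $\bar u_1$ is a mean field equilibrium response to the \emph{fixed} process $\bar u_0$. Thus
\[
V_S=\inf\big\{J_0(U,v^*):U\in L^2_{\mathbb F^0},\ \beta(U)=0\big\}
\]
is the value of the ordinary mean field Stackelberg problem, in which the leader offers no incentive (compare Moon and Ba\c{s}ar \cite{MB}). We put $\inf\emptyset=\infty$. Since $\beta$ is continuous and affine, Lemma \ref{lem:team} gives
\begin{equation}\label{gap}
V_S\ge V+c_0\|\beta(U^*)\|^2 .
\end{equation}

The difficulty is that punishments are only known to be integrable, so a small change of measure may change their expectation greatly. The next lemma removes this difficulty by stopping the deviation.

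\begin{mylem}\label{lem:stop}
Let $\mathcal C\ge0$ be integrable and $\mathcal G_T$-measurable. Put $Y_t=\E[\mathcal C|\mathcal G_t]$ and $\tau=\inf\{t:Y_t>R\}\wedge T$, where $R>0$. Let $L$ be a positive, continuous, square-integrable $\mathbb G$-martingale with $L_0=1$ that is constant after $\tau$. Then
\[
\mathbb P(\tau<T)\le\frac{\E\,\mathcal C}R,\qquad \big|\E[\mathcal C(L_T-1)]\big|^2\le2R\,\E\,\mathcal C\;\E|L_T-1|^2 .
\]
\end{mylem}

\begin{proof}
The first bound is Doob's inequality. Let $\mathsf A$ be the dual predictable projection of the increasing process $\mathsf J_t=Y_\tau\mathbf 1_{\{0<\tau\le t\}}$. Since $L$ is a predictable martingale,
\[
\E[\mathsf J_TL_T]=\E\int L\,d\mathsf J=\E\int L\,d\mathsf A=\E[\mathsf A_TL_T].
\]
Also $L_T=L_\tau$, and $L_T=1$ on $\{\tau=0\}$. Hence $\E[\mathcal C(L_T-1)]=\E[\mathsf A_T(L_T-1)]$.

The potential of $\mathsf A$ is $Z_t=\E[\mathsf A_T-\mathsf A_t|\mathcal G_t]=Y_t\mathbf 1_{\{t<\tau\}}\le R$. The energy formula for predictable increasing processes \cite[Chapter VI]{DM} states that $\E\mathsf A_T^2=\E\int(Z_t+Z_{t-})d\mathsf A_t$. Thus $\E\mathsf A_T^2\le2R\,\E\,\mathcal C$, and the Cauchy--Schwarz inequality finishes the proof.
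\end{proof}

Here is the second main result.

\begin{mythm}\label{thm:fb}
Let \textbf{(A1)}--\textbf{(A3)} hold and $v=v^*$. Consider feedback $\varepsilon_N$-equilibria with $N\to\infty$, $\varepsilon_N\to0$ and uniformly bounded gains $K$. Suppose that one of the following holds:

(a) the processes $u_{0i}$ and $\alpha_i$ do not depend on $i$;

(b) the followers' average cost $\bar{\mathcal J}$ is $o(\sqrt N)$.

\noindent Then
\[
\liminf_{N\to\infty}\mathcal J_0\ge V_S\ge V+c_0\|\beta(U^*)\|^2 .
\]
\end{mythm}

\begin{proof}
We may pass to a subsequence along which $\mathcal J_0$ converges to its lower limit and is bounded. Then $\|U\|$ is bounded. So is $\E\,\Xi^2$, where
\[
\Xi=\Big(\int_0^T|\bar u_1|^2dt\Big)^{1/2}+\sup_t|\bar x(t)| .
\]
In this proof constants may depend on these bounds, on the bound for $K$, and on the test process $h$ below. The difference $z_i=x_i-\bar x$ satisfies
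\[
dz_i=\big[(\tilde A+\tilde BK)z_i+\tilde B(\alpha_i-\bar\alpha)+\tilde H(u_{0i}-\bar u_0)\big]dt+\sigma\,d(W_i-\bar W).
\]
In case (a), $\ns{z_i}\le c$, and so $\bar{\mathcal J}\le c$. It therefore suffices to treat case (b).

\emph{Step 1: the cost of a perturbation.} The processes $\bar x$ and $\bar u_1=\bar\alpha$ are $\mathbb G$-adapted. Given $\mathcal G_T$, each $z_i$ is Gaussian, and the conditional means sum to zero. For a bounded public $d$, the density that defines $\mathcal J_i^d$ factors as
\[
L_T\;\mathcal E\Big(\int\vartheta d\cdot d(W_i-\bar W)\Big)_T,\qquad L=\mathcal E\Big(\int\vartheta d\cdot d\bar W\Big).
\]
Given $\mathcal G_T$, the second factor is a Cameron--Martin density. It translates $z_i$ by the solution $\omega$ of
\[
\dot\omega=(\tilde A+\tilde BK)\omega+(1-N^{-1})\tilde Bd,\qquad\omega(0)=0 .
\]
Let $\mathcal C\ge0$ be the conditional expectation, given $\mathcal G_T$, of the followers' average realized cost. Thus $\E\,\mathcal C=\bar{\mathcal J}$. Expand the squares and average over $i$. The conditional means of the $z_i$ cancel, and we obtain
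\begin{equation}\label{pert}
\frac1N\sum_i\mathcal J_i^d=\E\big[L_T\big(\mathcal C+2\ell(d+K\omega,\omega)+q\big)\big],
\end{equation}
where $0\le q\le c\sup|d|^2$ and
\[
\ell(h,y)=\int_0^T\big[\tilde R_1\bar u_1\cdot h+\tilde Q(\bar x-\tilde\Gamma_1\bar x)\cdot y\big]dt+\tilde G(\bar x-\tilde\Gamma_2\bar x)(T)\cdot y(T).
\]

\emph{Step 2: a stopped perturbation.} Fix a bounded $\mathbb F^0$-progressive $h$ and a number $\theta\in[-1,1]$. Let $\tau$ be as in Lemma \ref{lem:stop}, with $R=\sqrt N$, and take
\[
d=\theta\,(h-KSh)\,\mathbf 1_{[0,\tau]} .
\]
Then $|d|\le c|\theta|$ and $\E|L_T-1|^2\le c\theta^2/N$. Put $r_N=N^{-1/4}(1+\bar{\mathcal J})^{1/2}$, which tends to zero. By Lemma \ref{lem:stop},
\[
\mathbb P(\tau<T)\le r_N^2,\qquad |\E[\mathcal C(L_T-1)]|\le c|\theta|r_N .
\]
On $\{\tau=T\}$ we have $\omega=\theta(1-N^{-1})Sh$, and hence
\[
\ell(d+K\omega,\omega)=\theta\,\ell(h,Sh)+\mathcal O(|\theta|\,\Xi/N).
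\]
On the whole space, $|\ell(d+K\omega,\omega)|+|\theta\,\ell(h,Sh)|\le c|\theta|\,\Xi$. So (\ref{pert}), the equilibrium property and the Cauchy--Schwarz inequality give
\[
-\varepsilon_N\le2\theta\,\E\,\ell(h,Sh)+c\theta^2+c|\theta|r_N .
\]
Let $N\to\infty$, and then let $\theta\to0$ from either side. It follows that $\E\,\ell(h,Sh)\to0$.

\emph{Step 3: the limit.} Let $\hat U^N$ be the conditional expectation of $U$ given the path of $W_0$. Since $W_0$ is a $\mathbb G$-Brownian motion, $\hat U^N$ is $\mathbb F^0$-adapted. The conditional expectation of $X$ solves the limiting system with inputs $(\hat U^N,v^*)$. Therefore
\[
\ip{\beta(\hat U^N)}h=\E\,\ell(h,Sh),\qquad \mathcal J_0\ge J_0(\hat U^N,v^*),
\]
where the second relation is Jensen's inequality.

The $\hat U^N$ are bounded in the fixed Hilbert space $L^2_{\mathbb F^0}$. By Step 2, any weak limit point $\hat U$ satisfies $\ip{\beta(\hat U)}h=0$ for all bounded $h$. Thus $\beta(\hat U)=0$. The function $J_0(\cdot,v^*)$ is convex and continuous, so $\liminf\mathcal J_0\ge J_0(\hat U,v^*)\ge V_S$. The remaining inequality is (\ref{gap}).
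\end{proof}

\begin{Remark}
Under \textbf{(A1)}--\textbf{(A3)}, Theorems \ref{thm:main} and \ref{thm:fb} give different limits unless $\beta(U^*)=0$, that is, unless the team solution needs no incentive at all. For instance, if $\tilde Q=\tilde G=0$, then $\beta(U^*)=\tilde R_1\bar u_1^*$, and the limits differ whenever the leader wants any effort.
\end{Remark}

Condition (b) cannot be weakened in order of magnitude. If the leader may send opposite pulses to the two halves of the population, the pulses cancel in its own cost, and it can afford large fines.

\begin{mypro}\label{pro:sharp}
Let \textbf{(A1)}--\textbf{(A3)} hold, $v=v^*$, and $\varrho_N\to\infty$. Along even $N$ there are feedback $\varepsilon_N$-equilibria with a fixed deterministic gain such that $\varepsilon_N\to0$, $\max_i\mathcal J_i\le c\varrho_N\sqrt N$ and $\mathcal J_0\to V$.
\end{mypro}

\begin{proof}
We may assume that $1\le\varrho_N\le N^{1/4}$. Let $K$ be the optimal gain of the standard LQ problem with data $(\tilde A,\tilde B,\tilde Q,\tilde R_1,\tilde G)$, and take $\alpha_i=\bar u_1^*$.

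For an adapted $d$, let $h$ solve $h=d+KSh$. Then $c_0\|d\|\le\|h\|\le c\|d\|$. By Fubini's theorem and conditioning, there is $p\in L^2_{\mathbb F^0}$ such that the right side of (\ref{beta}), at $U^*$ and this $h$, equals $\ip pd$ for all adapted $d$.

Define $e$ as in (\ref{fine}), with $U^*$ in place of $\Theta X$. Rescale $\chi$ so that $\int|\chi|_{\tilde R_0}^2dt=1$, and set
\[
u_{0i}=\bar u_0^*\mathbf 1_{[0,T_N)}+(-1)^if\chi,\qquad f^2=\Big(\varrho_N\sqrt N-2N\int_0^{T_N}p\cdot de\Big)^+ .
\]
The pulses cancel on average. Hence $U\to U^*$ and $\mathcal J_0\to V$.

Let follower $i$ add $d$ to his control, and express all processes through the Brownian motions that drive the perturbed system. The following estimates hold for every adapted square-integrable $d$. The process $e$ changes by $\I d/N$, so
\[
f^2=\Big(Z-2\int_0^{T_N}p\cdot d\,dt\Big)^+\ge Z^+-2\,\mathbf 1_{\{Z>0\}}\int_0^{T_N}p\cdot d\,dt ,
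\]
where $Z^+$ is the unperturbed value of $f^2$. The variable $Z$ has mean $\varrho_N\sqrt N$ and variance at most $cN$. Hence $\mathbb P(Z\le0)\to0$ and $\E f^2\le c(\varrho_N\sqrt N+\|d\|)$.

The pulse adds $\E f^2$ to the follower's cost directly. It also moves $x_i$ and $u_{1i}$ by at most $cN^{-1/2}f$, which changes the cost by $o(1)(1+\|d\|^2)$. With $d=0$, this gives the bound on $\mathcal J_i$.

In the system without pulses, the optimality of $K$ gives $\ip{\tilde R_1Kz_i}h+(z_i,Sh)=0$ for the unperturbed $z_i$. The unperturbed $\bar x$ converges in $\ns\cdot$ to the limiting mean state under $U^*$. Up to $\mathcal O(\|d\|/N)$, the perturbation changes $u_{1i}$ by $h$ and $x_i-\tilde\Gamma\bar x$ by $Sh$. So the cost without pulses changes by at least
\[
2\ip pd+c_0\|d\|^2-o(1)(1+\|d\|^2).
\]
Adding the fine, we find that the total change is at least
\[
c_0\|d\|^2-2\big(\|p\mathbf 1_{\{Z\le0\}}\|+\|p\mathbf 1_{[T_N,T]}\|\big)\|d\|-o(1)(1+\|d\|^2).
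\]
This is bounded below by $-o(1)$, uniformly in $d$.
\end{proof}

\section{An example}

Take all dimensions equal to one, $T=1$, $x_0\equiv1$ and $G>0$. With a common control $u_0$, let
\[
dx_i=u_{1i}\,dt+dW_i,\quad x_i(0)=0,\qquad \mathcal J_i=\|u_0\|^2+\|u_{1i}\|^2,
\]
\[
\mathcal J_0=\|u_0\|^2+\|\bar u_1\|^2+G\,\E|1-\bar x(1)|^2 .
\]
The disturbance has no effect on the states, so we take $v=0$. Assumptions \textbf{(A1)}--\textbf{(A3)} hold. Put $r=G/(1+G)$. Then $\bar u_1^*\equiv r$, $V=r$ and $V_S=G$, and the last value is approached with $u_0=0$.

Let $V_N^{\rm aff}$ be the infimum of $\mathcal J_0$, at open-loop Nash equilibrium, over all affine rules with memory,
\[
u_0(t)=w_0(t)+\int_0^tL(t,s)\,d\bar x(s),
\]
where $w_0$ and $L$ are deterministic and square-integrable.

\begin{mypro}\label{pro:aff}
In this example, $\lim_{N\to\infty}V_N^{\rm aff}=\min\{G,\,1+r\}$.
\end{mypro}

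\begin{proof}
We identify square-integrable kernels on $\{s<t\}$ with Hilbert--Schmidt Volterra operators. By convexity, the equilibrium conditions are
\begin{equation}\label{afoc}
\ip{u_{1i}}d+N^{-1}\ip{u_0}{Ld}=0\qquad\text{for all adapted }d .
\end{equation}
So all followers use the same control $y$, which is the unique minimizer of $\|y\|^2+N^{-1}\|u_0\|^2$. Taking $d$ deterministic gives $\E y=-N^{-1}L^*\E u_0$.

\emph{Lower bound.} Let $\int_0^t\mathsf F(t,s)d\bar W(s)$ be the orthogonal projection of $y(t)$ onto the Wiener integrals of $\bar W$, and put $\mathsf S=I+\mathsf F$. The corresponding kernel of $u_0$ is $L\mathsf S$. In (\ref{afoc}), take for $d$ the Wiener integral with kernel $\mathsf S\mathsf H$, where $\mathsf H$ is any Volterra kernel. This shows that
\[
\mathsf S^*\mathsf F+N^{-1}\mathsf S^*L^*L\mathsf S
\]
is orthogonal to all Volterra kernels in the Hilbert--Schmidt inner product. The same holds for $\mathsf F^*$. The sum of the two operators is self-adjoint, so it vanishes. We obtain a form of Kalman's return difference identity \cite{Kal}:
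\[
\mathsf S^*(I+N^{-1}L^*L)\,\mathsf S=I .
\]
Since $\mathsf F$ is Volterra, $\mathsf S$ is invertible. Hence $\mathsf S\mathsf S^*=(I+N^{-1}L^*L)^{-1}$, and
\[
\|u_0\|^2\ge\frac1N\mathrm{Tr}(L\mathsf S\mathsf S^*L^*)\ge\frac{\|L\|_{\rm op}^2}{N+\|L\|_{\rm op}^2}.
\]

Now take any sequence of rules with bounded $\mathcal J_0$. After passing to a subsequence, there are two cases. If $\|\E y\|\to0$, then $\liminf\mathcal J_0\ge G$. If $\|\E y\|$ stays away from zero, then $\|L\|_{\rm op}\ge c_0N$, and so $\liminf\|u_0\|^2\ge1$. The other terms of $\mathcal J_0$ sum to at least $r$, by Jensen's inequality.

\emph{Upper bound.} The rule $u_0=0$ gives $\mathcal J_0\to G$. Next take $u_0=N^2(\bar x(T_N)-r)\chi$, and put $\epsilon=N^{-3}$. The followers' control vanishes after $T_N$. Before $T_N$ it is
\[
y(t)=\frac{r-\bar x(t)}{\epsilon+T_N-t}=\frac r{\epsilon+T_N}-\int_0^t\frac{d\bar W(s)}{\epsilon+T_N-s}.
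\]
Hence $\|y\|^2=r^2+\mathcal O(N^{-1}\log N)$ and $\bar x(1)\to r$ in $L^2$. Also $\|u_0\|^2=N^4\epsilon^2\,\E y(T_N)^2\to1$. Therefore $\mathcal J_0\to1+r^2+G(1-r)^2=1+r$.
\end{proof}

For $G=3$, the leader's limiting values with a common control are as follows.
\begin{center}
\begin{tabular}{llcl}
\hline
Incentive&Followers&Limit&Source\\
\hline
nonlinear&open-loop&$3/4$&Theorem \ref{thm:main}\\
affine with memory&open-loop&$7/4$&Proposition \ref{pro:aff}\\
arbitrary&symmetric feedback (\ref{fb})&$3$&Theorem \ref{thm:fb}\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}

Under \textbf{(A1)}--\textbf{(A2)}, a leader who observes only its own state and the mean field can approach the robust team value against open-loop followers, with one common control and without a consistency system. If \textbf{(A3)} also holds, followers with feedback strategies (\ref{fb}) and bounded gain cannot be led to the team solution at an average cost $o(\sqrt N)$, unless it needs no incentive. The equilibrium concept is therefore an essential part of a mean field incentive model.

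Three questions are not settled here. The fines in (\ref{rule}) are exponentially large outside the tube, and we have not shown that polynomial sensitivity suffices. We do not claim that the rate $N^{-1/2}$ is optimal. Finally, Theorem \ref{thm:fb} does not cover strategies that are nonlinear in a follower's private history.

\end{document}
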